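\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Two-Sided Bounds on the Smallest Positive Eigenvalue of Saddle-Point Matrices with Singular Leading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the smallest positive eigenvalue of a nonsingular symmetric saddle-point matrix with a singular positive semidefinite leading block and a zero trailing block. When the leading block has the lowest possible rank, the spectra of the blocks and two nested families of principal angles determine this eigenvalue up to a logarithmic factor, and these data cannot do better in general. A generalized singular value decomposition reduces any other rank to this case, at a loss of at most the golden ratio. For every rank we also find the exact minimum of the eigenvalue, given the spectra of the blocks and the smallest angles between the kernel of the constraint block and the lower spectral subspaces of the leading block.
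\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns symmetric saddle-point matrices
\begin{equation}
\label{eq:K}
\sK=\begin{bmatrix} A & B^T\\ B & 0\end{bmatrix},
\end{equation}
in which $A\in\R^{n\times n}$ is positive semidefinite and singular, and $B\in\R^{m\times n}$ has rank $m<n$. It is a standing assumption that $\sK$ is nonsingular, or equivalently that $\ker(A)\cap\ker(B)=\{0\}$. This forces $\rank(A)\ge n-m$. We wish to locate the smallest positive eigenvalue of $\sK$, denoted by $\lambda_+=\lambda_+(\sK)$.

Bradley and Greif \cite{bg} call the case $\rank(A)=n-m$ \emph{lowest-rank}. For that case they prove \cite[Theorem 6 and Corollary 7]{bg} that
\begin{equation}
\label{eq:bg}
\lambda_+\ge\min\left\{\mu_1(1-\cos\theta),\ \sigma_1\sqrt{1-\cos\theta}\right\}.
\end{equation}
Here $\mu_1$ is the smallest positive eigenvalue of $A$, $\sigma_1$ is the smallest singular value of $B$, and $\theta$ is the smallest principal angle between $\ker(A)$ and $\ker(B)$. For larger rank they retain the $n-m$ leading eigenpairs of $A$ and apply \eqref{eq:bg} to the result \cite[Theorem 8]{bg}. The bound so obtained can be zero, and they leave open which part of $A$ should be retained.

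\paragraph{Contribution of this paper}
Under the assumptions above we prove the following.
\begin{enumerate}
\item In the lowest-rank case we give an explicit lower bound $L$, never smaller than \eqref{eq:bg}, with
\[
L\le\lambda_+\le\left(1+\ln\kappa_A+\sqrt{1+2\ln\kappa_B}\right)L,
\]
where $\kappa_A$ and $\kappa_B$ are the ratios of the largest to the smallest nonzero singular values of $A$ and $B$ (Theorem~\ref{thm:main}). It uses the spectra of the blocks and two nested families of angles. No lower bound based on these data can exceed $(1+\sqrt3)L$, and no two-sided estimate based on them can avoid the term $\ln\kappa_A$ in general (Theorem~\ref{thm:opt}).

\item For any rank, we determine what to retain from $A$ and $B$. One of at most $m$ explicit lowest-rank matrices preserves $\lambda_+$ up to the golden ratio, and this constant is optimal (Theorem~\ref{thm:red}). The angles of these matrices give $\lambda_+$ up to a factor $O(\min\{n,1+\ln\kappa\})$, where $\kappa$ is the condition number of $\sK$ (Theorem~\ref{thm:any}).

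\item For any rank, we find the exact minimum of $\lambda_+$ given the spectra of the blocks and the smallest angles between $\ker(B)$ and the lower spectral subspaces of $A$ (Theorem~\ref{thm:sec}). This minimum is always positive. It dominates the bound of \cite{bg} for every choice of retained eigenvectors.
\end{enumerate}

The classical lower bound of Rusten and Winther \cite{rw} vanishes for singular $A$. Gould and Simoncini \cite{gs} and Krendl, Simoncini and Zulehner \cite{ksz} obtained cubic bounds from the coercivity of $A$ on $\ker(B)$. The bound of \cite{ksz} is sharp for its data and is, with \cite{bg}, the closest earlier result. Both can underestimate $\lambda_+$ by a power of $\kappa$, as Section~\ref{sec:ex} shows. Ruiz, Sartenaer and Tannier \cite{rst} used principal angles with an invariant subspace of a positive definite $A$. Angles between kernels or ranges also appear in Knyazev's study of degenerate saddle-point problems \cite{kn}, and in the bounds of Kaur and Lui \cite{kl} for sums of semidefinite matrices.

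\paragraph{Notation}
We list \emph{distinct} values in \emph{increasing} order. The eigenvalues of $A$ are $0=\mu_0<\mu_1<\dots<\mu_p$, and the singular values of $B$ are $0<\sigma_1<\dots<\sigma_q$. We set $\mu_{p+1}=\sigma_{q+1}=\infty$. The lower spectral subspace $\sE_k$ is the sum of the eigenspaces of $A$ for $\mu_0,\dots,\mu_k$. Likewise, $\sF_j$ is the sum of the eigenspaces of $B^TB$ for $0,\sigma_1^2,\dots,\sigma_j^2$. The smallest principal angle between nonzero subspaces $\mathcal X$ and $\mathcal Y$ is written $\angle(\mathcal X,\mathcal Y)$. If $P_{\mathcal X}$ and $P_{\mathcal Y}$ are the orthogonal projectors onto them, then
\[
\cos\angle(\mathcal X,\mathcal Y)=\|P_{\mathcal X}P_{\mathcal Y}\|,\qquad
\sin\angle(\mathcal X,\mathcal Y)=\min_{y\in\mathcal Y,\ \|y\|=1}\|(I-P_{\mathcal X})y\|.
\]
Norms are Euclidean, $\preceq$ is the semidefinite order, and $A^\dagger$ is the pseudoinverse. We put $\theta=\angle(\ker(A),\ker(B))>0$ and
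\[
\alpha=\min_{z\in\ker(B),\ \|z\|=1}z^TAz,\qquad
\beta=\min_{y\in\ker(A),\ \|y\|=1}\|By\|.
\]
Primes mark the same quantities for a matrix $\sK'$ with blocks $A'$ and $B'$.

\paragraph{Outline}
Section~\ref{sec:aug} collects the facts we need about augmentation and single-angle bounds. Section~\ref{sec:bounds} contains the new bounds, first for the lowest rank and then for any rank. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Augmentation and single-angle bounds}
\label{sec:aug}

The starting point of \cite{bg} is a lower bound on $\lambda_+$ in terms of the augmented block $A+\gamma B^TB$. For the right $\gamma$ that bound is exact, as was observed numerically there. This follows from the standard reduction of $\sK$ to a quadratic eigenvalue problem (see, e.g., \cite[Section 5]{vv}), and we include the short proof.

\begin{lemma}
\label{lem:aug}
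For $t>0$, we have $\lambda_+\ge t$ if and only if $A+t^{-1}B^TB\succeq tI$.
\end{lemma}

\begin{proof}
Eliminating the second block of an eigenvector shows that $t>0$ is an eigenvalue of $\sK$ exactly when $A+t^{-1}B^TB-tI$ is singular. The least eigenvalue of the latter matrix is continuous and strictly decreasing in $t$. It is positive for small $t$, because $A+B^TB$ is positive definite, and negative for large $t$. Its unique zero is therefore $\lambda_+$.
\end{proof}

Thus $\lambda_+$ is monotone in $A$ and in $B^TB$. Taking $t=\lambda_+$ and testing with vectors in the two kernels gives
\begin{equation}
\label{eq:upper}
\lambda_+\le\min\{\alpha,\beta\}.
\end{equation}

For $\mu,\sigma>0$ and $0\le\vartheta\le\pi/2$, let $\tau(\mu,\sigma,\vartheta)$ be the solution in $[0,\min\{\mu,\sigma\}]$ of
\begin{equation}
\label{eq:tau}
\left(1-\frac t\mu\right)\left(1-\frac{t^2}{\sigma^2}\right)=\cos^2\vartheta .
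\end{equation}
On this interval the left side decreases strictly from $1$ to $0$. Hence $\tau$ is well defined and nondecreasing in each argument. At the solution, both factors are at least $\cos^2\vartheta$, and at least one of them is at most $\cos\vartheta$. Therefore
\begin{equation}
\label{eq:taubounds}
\min\left\{\mu(1-\cos\vartheta),\ \sigma\sqrt{1-\cos\vartheta}\right\}
\le\tau(\mu,\sigma,\vartheta)\le\min\left\{\mu\sin^2\vartheta,\ \sigma\sin\vartheta\right\}.
\end{equation}

Krendl, Simoncini and Zulehner \cite[Theorem 2]{ksz} show that $\lambda_+$ is at least the smallest positive root of
\begin{equation}
\label{eq:ksz}
t^3-\mu_pt^2-\sigma_1^2t+\alpha\sigma_1^2 .
\end{equation}
Replacing $A$ by $\mu_1P_{\range(A)}\preceq A$ in their result gives $\lambda_+\ge\tau(\mu_1,\sigma_1,\theta)$. This already sharpens \eqref{eq:bg}, and we do not claim it as new. By \eqref{eq:taubounds}, the gain is at most a factor of two. The real weakness of \eqref{eq:bg} is that it combines $\mu_1$, $\sigma_1$ and $\theta$ even when they are attained in unrelated directions.

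\section{Bounds based on nested angles}
\label{sec:bounds}

\subsection{Bounds when $\rank(A)=n-m$}
\label{sec:low}

Throughout this subsection $\rank(A)=n-m$, so that $\R^n=\ker(A)\oplus\ker(B)$. This splitting, which need not be orthogonal, also underlies the work of Estrin and Greif \cite{eg}. It lets us treat $A$ and $B$ separately.

\begin{lemma}
\label{lem:split}
If $a,b>0$ satisfy $a\sin^2\theta\le\alpha$ and $b\sin\theta\le\beta$, then $\lambda_+\ge\tau(a,b,\theta)$.
\end{lemma}

\begin{proof}
Put $s=\sin\theta$, $c=\cos\theta$ and $t=\tau(a,b,\theta)>0$. Write $x=y+z$ with $y\in\ker(A)$ and $z\in\ker(B)$. Then $x^TAx=z^TAz$, $Bx=By$ and $y^Tz\le c\|y\|\|z\|$, so
\[
x^T(A+t^{-1}B^TB-tI)x\ge(as^2-t)\|z\|^2+\frac{b^2s^2-t^2}{t}\|y\|^2-2tc\|y\|\|z\| .
\]
The first two coefficients are nonnegative by \eqref{eq:taubounds}. Their product equals $t^2c^2$, because
\[
(as^2-t)(b^2s^2-t^2)-c^2t^3=s^2\left[(a-t)(b^2-t^2)-ab^2c^2\right]=0
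\]
by \eqref{eq:tau}. The right side is thus a square, and Lemma~\ref{lem:aug} applies.
\end{proof}

To estimate $\alpha$ and $\beta$ we introduce the angles
\begin{align*}
\phi_k&=\angle\big(\ker(A),\ \sE_k\cap\ker(B)\big), & k&=1,\dots,p,\\
\chi_j&=\angle\big(\ker(B),\ \sF_j\cap\ker(A)\big), & j&=1,\dots,q.
\end{align*}
The intersections are nonzero by a dimension count. Both sequences are nonincreasing, and $\phi_p=\chi_q=\theta$. One may view $\phi_k$ as the angle $\theta$ of the problem restricted to $\sE_k$. Set
\begin{equation}
\label{eq:nu}
\nu_A=\sum_{k=1}^p\left(\frac1{\mu_k}-\frac1{\mu_{k+1}}\right)\frac1{\sin^2\phi_k},\qquad
\nu_B=\sum_{j=1}^q\left(\frac1{\sigma_j^2}-\frac1{\sigma_{j+1}^2}\right)\frac1{\sin^2\chi_j}.
\end{equation}
Let $G$ be the projector onto $\ker(B)$ along $\ker(A)$, and let $\Pi_k$ be the orthogonal projector onto $\sE_k\cap\range(A)$. The next lemma refines the classical relation between the norm of a projector and the angle between its range and kernel.

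\begin{lemma}
\label{lem:proj}
We have
\[
\|G\Pi_k\|=\frac1{\sin\phi_k},\qquad \frac1\alpha=\|G(A^\dagger)^{1/2}\|^2\le\nu_A .
\]
The same statements hold with $A$, $G$, $\sE_k$, $\phi_k$, $\alpha$, $\nu_A$ replaced by $B^TB$, $I-G$, $\sF_j$, $\chi_j$, $\beta^2$, $\nu_B$.
\end{lemma}

\begin{proof}
If $u\in\range(\Pi_k)$, then $u-Gu\in\ker(A)\subseteq\sE_k$. Hence $Gu\in\sE_k\cap\ker(B)$ and $\Pi_pGu=u$. Conversely, if $z\in\sE_k\cap\ker(B)$, then $\Pi_pz\in\range(\Pi_k)$ and $G\Pi_pz=z$. So $G$ maps $\range(\Pi_k)$ bijectively onto $\sE_k\cap\ker(B)$, with inverse $\Pi_p$. The norm $\|G\Pi_k\|$ is therefore the maximum of $\|z\|/\|\Pi_pz\|$ over nonzero $z\in\sE_k\cap\ker(B)$, which is $1/\sin\phi_k$.

Take $k=p$. Since $z=Gu$ satisfies $z^TAz=u^TAu$, we get
\[
\frac1\alpha=\max_{0\ne u\in\range(A)}\frac{\|Gu\|^2}{u^TAu}=\|G(A^\dagger)^{1/2}\|^2=\|GA^\dagger G^T\|.
\]
Now substitute
\begin{equation}
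\label{eq:abel}
A^\dagger=\sum_{k=1}^p\left(\frac1{\mu_k}-\frac1{\mu_{k+1}}\right)\Pi_k
\end{equation}
and use $\|G\Pi_kG^T\|=\|G\Pi_k\|^2$ to obtain $1/\alpha\le\nu_A$. The argument uses only that $A$ and $B^TB$ are semidefinite with complementary kernels, so their roles can be exchanged.
\end{proof}

We can now define our lower and upper bounds:
\begin{gather*}
\hat\mu=\frac1{\nu_A\sin^2\theta},\qquad \hat\sigma^2=\frac1{\nu_B\sin^2\theta},\qquad L=L(\sK)=\tau(\hat\mu,\hat\sigma,\theta),\\
U=\min\left\{\min_{1\le k\le p}\mu_k\sin^2\phi_k,\ \min_{1\le j\le q}\sigma_j\sin\chi_j\right\}.
\end{gather*}
Summation by parts shows that $\hat\mu$ and $\hat\sigma^2$ are weighted harmonic means of $\mu_1,\dots,\mu_p$ and of $\sigma_1^2,\dots,\sigma_q^2$. The gap between $L$ and $U$ is controlled by
\[
h_A=\sum_{k=1}^p\left(1-\frac{\mu_k}{\mu_{k+1}}\right),\qquad
h_B=\sum_{j=1}^q\left(1-\frac{\sigma_j^2}{\sigma_{j+1}^2}\right).
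\]
The last term of each sum is $1$, and $1-1/x\le\ln x$ for $x\ge1$. Hence
\begin{equation}
\label{eq:h}
h_A\le\min\left\{p,\ 1+\ln\frac{\mu_p}{\mu_1}\right\},\qquad
h_B\le\min\left\{q,\ 1+2\ln\frac{\sigma_q}{\sigma_1}\right\}.
\end{equation}

\begin{theorem}
\label{thm:main}
If $\rank(A)=n-m$, then
\[
\tau(\mu_1,\sigma_1,\theta)\ \le\ L\ \le\ \lambda_+\ \le\ U\ \le\ \left(h_A+\sqrt{h_B}\right)L .
\]
In particular, $L$ is at least the right side of \eqref{eq:bg}.
\end{theorem}

\begin{proof}
Since $\phi_k\ge\theta$ and $\chi_j\ge\theta$, the sums \eqref{eq:nu} give $\hat\mu\ge\mu_1$ and $\hat\sigma\ge\sigma_1$. This proves the first inequality and, by \eqref{eq:taubounds}, the comparison with \eqref{eq:bg}.

Lemma~\ref{lem:proj} says that $\hat\mu\sin^2\theta\le\alpha$ and $\hat\sigma\sin\theta\le\beta$. So Lemma~\ref{lem:split} gives $L\le\lambda_+$.

Next choose a unit vector $z\in\sE_k\cap\ker(B)$ with $\|\Pi_pz\|=\sin\phi_k$. Then $\alpha\le z^TAz\le\mu_k\sin^2\phi_k$. In the same way $\beta\le\sigma_j\sin\chi_j$, and \eqref{eq:upper} gives $\lambda_+\le U$.

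Finally, expanding \eqref{eq:tau} yields $L/\hat\mu+L^2/\hat\sigma^2=\sin^2\theta+L^3/(\hat\mu\hat\sigma^2)$. Therefore
\begin{equation}
\label{eq:quad}
\nu_AL+\nu_BL^2\ge1 .
\end{equation}
By the definition of $U$, we have $1/\sin^2\phi_k\le\mu_k/U$ and $1/\sin^2\chi_j\le\sigma_j^2/U^2$. Thus $\nu_A\le h_A/U$ and $\nu_B\le h_B/U^2$. By \eqref{eq:quad}, the ratio $x=U/L$ satisfies $x^2\le h_Ax+h_B$, and so $x\le h_A+\sqrt{h_B}$.
\end{proof}

\paragraph{Remark.}
The angles need not be known exactly. By \eqref{eq:quad}, the positive root of $\nu_At+\nu_Bt^2=1$ is a lower bound on $\lambda_+$. It remains one when the angles in \eqref{eq:nu} are replaced by positive lower estimates.

\medskip
We next ask how much more could be extracted from the same information. We say that two lowest-rank matrices \emph{have the same data} if they share the block $A$, the singular values of $B$ with multiplicities, and all the angles $\phi_k$ and $\chi_j$.

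\begin{theorem}
\label{thm:opt}
\begin{enumerate}
\item[(a)] For every lowest-rank $\sK$ there is a lowest-rank $\sK'$ with the same data such that $\lambda_+(\sK')\le(1+\sqrt3)L$.
\item[(b)] Let $A\succeq0$ have $p\ge1$ distinct positive eigenvalues and nullity $m\ge p$, and let $\eta>0$. There are lowest-rank matrices $\sK$ and $\sK'$ with leading block $A$, with the same data and with $h_B=1$, such that
\[
\lambda_+(\sK)\ge(h_A-\eta)\,\lambda_+(\sK').
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\theta=\pi/2$, all the angles equal $\pi/2$. Then $L=\min\{\mu_1,\sigma_1\}=U$, and $\sK'=\sK$ will do. Let $\theta<\pi/2$. Choose a unit vector $y\in\ker(A)$, and a unit vector $u\in\range(A)$ with $\|\Pi_ku\|=\cot\phi_k/\cot\theta$ for all $k$. This is possible because these numbers are nondecreasing and end at $1$. Prescribe
\[
\ker(B')=\{x+\cot\theta\,(u^Tx)\,y:\ x\in\range(A)\},
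\]
which is a complement of $\ker(A)$. For $x\in\range(A)$,
\begin{equation}
\label{eq:G1}
\|G'x\|^2=\|x\|^2+\cot^2\theta\,(u^Tx)^2 .
\end{equation}
Hence $\|G'\Pi_k\|^2=1+\cot^2\phi_k$, and Lemma~\ref{lem:proj} gives $\phi_k'=\phi_k$.

The orthogonal complement of $\ker(B')$ is the orthogonal sum of $\ker(A)\cap y^\perp$ and the line spanned by the unit vector $v=\sin\theta\,y-\cos\theta\,u$. The projector $I-G'$ fixes the first summand and sends $v$ to $y/\sin\theta$. So for $x\perp\ker(B')$,
\begin{equation}
\label{eq:G2}
\|(I-G')x\|^2=\|x\|^2+\cot^2\theta\,(v^Tx)^2 .
\end{equation}
Give $B'$ the singular values of $B$. Rotate its right singular subspaces within $\ker(B')^\perp$ so that the projection of $v$ onto the sum of the first $j$ of them has norm $\cot\chi_j/\cot\theta$, for all $j$. Then $\chi_j'=\chi_j$, by \eqref{eq:G2} and Lemma~\ref{lem:proj}.

From \eqref{eq:G1}, \eqref{eq:abel} and Lemma~\ref{lem:proj},
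\begin{equation}
\label{eq:alphaprime}
\frac1{\alpha'}\ge\max\left\{\frac1{\mu_1},\ \cot^2\theta\;u^TA^\dagger u\right\}
=\max\left\{\frac1{\mu_1},\ \nu_A-\frac1{\mu_1}\right\}\ge\frac{\nu_A}2 .
\end{equation}
In the same way, \eqref{eq:G2} gives $1/\beta'^2\ge\nu_B/2$. By \eqref{eq:upper} and \eqref{eq:quad}, the ratio $x=\lambda_+(\sK')/L$ satisfies $x^2\le2x+2$. Thus $x\le1+\sqrt3$.

(b) Fix $\varepsilon,\sigma>0$. Choose a unit eigenvector $u_k$ of $A$ for each $\mu_k$ with $k\ge1$, and orthonormal vectors $y_1,\dots,y_p\in\ker(A)$. Let all singular values of $B$ equal $\sigma$, so that $h_B=1$, and let
\[
\ker(B)=\Big\{x+\sum_{k=1}^p\sqrt{\mu_k/\varepsilon}\,(u_k^Tx)\,y_k:\ x\in\range(A)\Big\}.
\]
For $x\in\range(A)$,
\[
\|Gx\|^2=\|x\|^2+\frac1\varepsilon\sum_{k=1}^p\mu_k(u_k^Tx)^2\le\left(\frac1{\mu_1}+\frac1\varepsilon\right)x^TAx .
\]
By Lemma~\ref{lem:proj}, $\cot^2\phi_k=\mu_k/\varepsilon$ and $\alpha\ge\varepsilon/(1+\varepsilon/\mu_1)$. Neither $\alpha$ nor $\theta$ depends on $\sigma$, and $\beta=\sigma\sin\theta$. Lemma~\ref{lem:split} gives $\lambda_+(\sK)\ge\tau(\alpha/\sin^2\theta,\sigma,\theta)$, and this tends to $\alpha$ as $\sigma\to\infty$.

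Let $\sK'$ be the matrix built from $\sK$ in part (a). Here $\nu_A-1/\mu_1=h_A/\varepsilon$, so \eqref{eq:alphaprime} and \eqref{eq:upper} give $\lambda_+(\sK')\le\varepsilon/h_A$. Therefore
\[
\liminf_{\sigma\to\infty}\frac{\lambda_+(\sK)}{\lambda_+(\sK')}\ge\frac{h_A}{1+\varepsilon/\mu_1},
\]
and it remains to take $\varepsilon$ small.
\end{proof}

For the matrices in part (b), the factor in Theorem~\ref{thm:main} is $h_A+1$, so it is optimal up to an additive $1$. If $\mu_1,\dots,\mu_p$ are in geometric progression with fixed endpoints, then $h_A\to1+\ln(\mu_p/\mu_1)$ as $p\to\infty$. The logarithm is thus a limitation of the data.

\subsection{Bounds when $\rank(A)\ge n-m$}
\label{sec:gen}

We now allow any rank. Call $\sK'$ a \emph{reduction} of $\sK$ if it is a lowest-rank matrix satisfying our standing assumptions, with the same $n$, and
\[
A'\preceq A,\qquad B'^TB'\preceq B^TB .
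\]
The block $B'$ may have fewer rows than $B$. By Lemma~\ref{lem:aug}, every reduction has $\lambda_+(\sK')\le\lambda_+(\sK)$. The idea of passing to a lowest-rank matrix is due to \cite{bg}, where $B$ is kept and eigenvectors of $A$ are discarded. We discard from both blocks, in a basis adapted to the pair.

Since $A+B^TB$ is positive definite, $A$ and $B^TB$ are simultaneously diagonalizable by congruence. This amounts to the generalized singular value decomposition \cite{vl} of $(A^{1/2},B)$. It provides a basis $x_1,\dots,x_n$ of $\R^n$ and numbers $0\le a_1\le\dots\le a_n\le1$ with
\[
A=\sum_{i=1}^na_ix_ix_i^T,\qquad B^TB=\sum_{i=1}^n(1-a_i)x_ix_i^T .
\]
Let $d$ be the nullity of $A$, so that $1\le d\le m$. Then $a_i=0$ exactly for $i\le d$, and $a_i=1$ exactly for $i>m$. For $d\le r\le m$, let $\sK_r$ be the saddle-point matrix with blocks
\[
A_r=\sum_{i>r}a_ix_ix_i^T,\qquad
B_r=\begin{bmatrix}\sqrt{1-a_1}\,x_1&\cdots&\sqrt{1-a_r}\,x_r\end{bmatrix}^T .
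\]
These blocks have ranks $n-r$ and $r$, and $A_r+B_r^TB_r$ is positive definite. Each $\sK_r$ is therefore a reduction of $\sK$. Let $g=(1+\sqrt5)/2$.

\begin{theorem}
\label{thm:red}
For any rank $n-m\le\rank(A)<n$,
\[
\frac{\lambda_+(\sK)}{g}\le\max_{d\le r\le m}\lambda_+(\sK_r)\le\lambda_+(\sK).
\]
The constant $g$ cannot be decreased, even if the maximum is taken over all reductions.
\end{theorem}

\begin{proof}
The upper bound was noted above. Put $t=\lambda_+(\sK)/g$. The indices $i$ with $(1-a_i)/t>a_i$ form an initial segment $\{1,\dots,r\}$, and $d\le r\le m$. Since $g^{-1}+g^{-2}=1$,
\[
\max\left\{a_i,\frac{1-a_i}t\right\}\ge\frac{a_i}g+\frac{1-a_i}{g^2t}=\frac1g\left(a_i+\frac{1-a_i}{\lambda_+(\sK)}\right).
\]
Multiply by $x_ix_i^T$, sum over $i$, and use Lemma~\ref{lem:aug} for $\sK$:
\[
A_r+t^{-1}B_r^TB_r\succeq\frac1g\left(A+\frac{B^TB}{\lambda_+(\sK)}\right)\succeq tI .
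\]
The same lemma, applied to $\sK_r$, gives $\lambda_+(\sK_r)\ge t$.

For the last claim, take
\[
A=\diag(1,2,0),\qquad B=\begin{bmatrix}1&0&0\\0&0&2\end{bmatrix}.
\]
The positive eigenvalues of $\sK$ are $g$, $2$ and $2$. In any reduction, the ranks of $A'$ and $B'$ are at most $2$ and add up to $3$, so one of them equals $2$. The second largest eigenvalue of both $A$ and $B^TB$ is $1$. By monotonicity of eigenvalues, $\mu_1'\le1$ or $\sigma_1'\le1$. Theorem~\ref{thm:main} then gives $\lambda_+(\sK')\le U'\le\min\{\mu_1',\sigma_1'\}\le1$.
\end{proof}

Combining Theorems~\ref{thm:main} and~\ref{thm:red} gives a two-sided estimate for every rank.

\begin{theorem}
\label{thm:any}
Let $n-m\le\rank(A)<n$, let $\kappa=\|\sK\|\,\|\sK^{-1}\|$, and put $L_*=\max_{d\le r\le m}L(\sK_r)$. Then
\[
L_*\le\lambda_+(\sK)\le g\,\min\{n,\ 2+2\ln(g\kappa)\}\,L_* .
\]
\end{theorem}

\begin{proof}
The lower bound follows from $L(\sK_r)\le\lambda_+(\sK_r)\le\lambda_+(\sK)$. For the upper bound, choose $\sK'=\sK_r$ with $\lambda_+(\sK')\ge\lambda_+(\sK)/g$. By Theorem~\ref{thm:main},
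\[
\min\{\mu_1',\sigma_1'\}\ge U'\ge\frac{\lambda_+(\sK)}g\ge\frac1{g\|\sK^{-1}\|}.
\]
Also $\|A'\|$ and $\|B'\|$ are at most $\|\sK\|$. With $H=1+\ln(g\kappa)$, the estimates \eqref{eq:h} give
\[
h_{A'}\le\min\{n-r,H\},\qquad h_{B'}\le\min\{r,2H-1\}.
\]
Since $2H-1\le H^2$, we obtain $h_{A'}+\sqrt{h_{B'}}\le\min\{n,2H\}$. Theorem~\ref{thm:main} for $\sK'$ completes the proof.
\end{proof}

The angles in Theorem~\ref{thm:any} belong to the reduced matrices. If one prefers to work with the eigenvectors of $A$ itself, as in \cite[Theorem 8]{bg}, the natural angles are
\[
\psi_k=\angle(\sE_k,\ker(B)),\qquad k=0,\dots,p .
\]
For these we can identify the best possible lower bound exactly. They satisfy $\theta=\psi_0\ge\dots\ge\psi_p=0$, so the weights
\[
\omega_0=\cos^2\psi_0,\qquad \omega_k=\cos^2\psi_k-\cos^2\psi_{k-1}\quad(1\le k\le p)
\]
are nonnegative and sum to $1$, with $\omega_0<1$. Define
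\[
f(t)=\sum_{k=0}^p\omega_k\,\frac{t-\mu_k}{\sigma_1^2+t\mu_k-t^2},\qquad 0\le t<\sigma_1 .
\]
The $k$th fraction has derivative $(\sigma_1^2+(t-\mu_k)^2)/(\sigma_1^2+t\mu_k-t^2)^2$. Thus $f$ is strictly increasing, and $f(0)<0$. Let $\ell$ be the zero of $f$ in $(0,\sigma_1)$ if there is one, and let $\ell=\sigma_1$ otherwise.

\begin{theorem}
\label{thm:sec}
Let $n-m\le\rank(A)<n$.
\begin{enumerate}
\item[(a)] We have $\lambda_+\ge\ell>0$.
\item[(b)] There is a matrix $\sK'$ of the same size, with the same block $A$, the same singular values of $B$ and the same angles $\psi_k$, for which $\lambda_+(\sK')=\ell$.
\item[(c)] Let $\sS\subseteq\range(A)$ be a nonzero invariant subspace of $A$, and let $\mu$ be the least eigenvalue of $A$ on $\sS$. Then $\ell\ge\tau\big(\mu,\sigma_1,\angle(\sS^\perp,\ker(B))\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_1$ and $P=P_{\ker(B)}$. For $0<t<\sigma$, put
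\[
\xi=\frac{\sigma^2}t-t>0,\qquad R=(A+\xi I)^{-1},\qquad \rho_k=\frac1{\mu_k+\xi},\qquad \rho_{p+1}=0 .
\]
Since the weights sum to $1$,
\begin{equation}
\label{eq:sec}
\frac{\sigma^2}t\sum_{k=0}^p\omega_k\rho_k-1=t\,f(t).
\end{equation}

(a) From $B^TB\succeq\sigma^2(I-P)$ we get
\[
A+t^{-1}B^TB-tI\succeq R^{-1}-\frac{\sigma^2}tP .
\]
The right side is semidefinite if $\|R^{1/2}PR^{1/2}\|=\|PRP\|\le t/\sigma^2$. Now $R=\sum_{k=0}^p(\rho_k-\rho_{k+1})P_{\sE_k}$ has positive coefficients, so
\[
\|PRP\|\le\sum_{k=0}^p(\rho_k-\rho_{k+1})\cos^2\psi_k=\sum_{k=0}^p\omega_k\rho_k .
\]
By \eqref{eq:sec}, the last sum is below $t/\sigma^2$ whenever $t<\ell$. Lemma~\ref{lem:aug} gives $\lambda_+\ge\ell$.

(b) Let $k_*$ be the least index with $\dim\sE_{k_*}>m$. Then $k_*\ge1$. A dimension count shows that $\psi_k=0$ for $k\ge k_*$, so $\omega_k=0$ for $k>k_*$. Choose unit eigenvectors $u_k$ of $A$ for $\mu_k$, $0\le k\le k_*$, and form the unit vector $z=\sum_{k\le k_*}\sqrt{\omega_k}\,u_k$. Since $\dim\sE_{k_*-1}\le m$, there is a subspace $\mathcal W$ of dimension $n-m-1$ orthogonal to both $\sE_{k_*-1}$ and $u_{k_*}$. Prescribe $\ker(B')=\spn(z)\oplus\mathcal W$, and let $P'$ be the orthogonal projector onto it.

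For $k<k_*$ we have $\|P_{\sE_k}P'\|=\|P_{\sE_k}z\|=\cos\psi_k$, and for $k\ge k_*$ we have $z\in\sE_k$. So all the angles are reproduced. In particular $\psi_0'>0$, and $\sK'$ is nonsingular. Give $B'$ the singular values of $B$. By (a), $\lambda_+(\sK')\ge\ell$. We are still free to choose the right singular vectors of $B'$ within $\ker(B')^\perp$.

Suppose that $\ell<\sigma$. Take $t=\ell$ and $x=Rz$. Then $x\perp\mathcal W$, and \eqref{eq:sec} gives $P'x=(z^TRz)z=(t/\sigma^2)z$. Hence $(A+\xi I)x=z=(\sigma^2/t)P'x$, that is,
\[
Ax+\frac{\sigma^2}t(I-P')x=tx .
\]
Choose the singular vectors so that $(I-P')x$ lies in the right singular subspace for $\sigma$. Then $(A+t^{-1}B'^TB')x=tx$, so $\ell$ is an eigenvalue of $\sK'$.

Suppose that $\ell=\sigma$. Then $\omega_0=0$, since otherwise $f(t)\to+\infty$ as $t\uparrow\sigma$. Thus $u_0\perp\ker(B')$, and we may take $u_0$ as a right singular vector for $\sigma$. By \eqref{eq:upper}, $\lambda_+(\sK')\le\|B'u_0\|=\sigma$.

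(c) Let $\mu=\mu_k$ and $c=\cos\angle(\sS^\perp,\ker(B))$. Since $\sE_{k-1}\subseteq\sS^\perp$, we have $\omega_0+\dots+\omega_{k-1}=\cos^2\psi_{k-1}\le c^2$. The $\rho_i$ decrease, so $\sum_i\omega_i\rho_i\le c^2\rho_0+(1-c^2)\rho_k$. Substituting this in \eqref{eq:sec} gives
\[
f(t)\le\frac{c^2\mu\sigma^2-(\mu-t)(\sigma^2-t^2)}{(\sigma^2-t^2)(\sigma^2+t\mu-t^2)} .
\]
By \eqref{eq:tau}, the right side is negative for $0<t<\tau\big(\mu,\sigma,\angle(\sS^\perp,\ker(B))\big)$, and the claim follows.
\end{proof}

\paragraph{Remark.}
Let $\sS$ be spanned by $n-m$ leading eigenvectors of $A$. Then part (c) and \eqref{eq:taubounds} recover \cite[Theorem 8]{bg}, and part (c) covers every other choice of eigenvectors as well. Hence $\max\{\ell,L_*\}$ dominates all these bounds and also has the guarantee of Theorem~\ref{thm:any}. In the lowest-rank case $\psi_1=0$ and $\ell=\tau(\mu_1,\sigma_1,\theta)$. By part (b), one cannot get past this value from the two spectra and $\theta$ alone, which is why Section~\ref{sec:low} uses further angles.

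\section{Examples}
\label{sec:ex}

The following examples are worked out analytically. The first is lowest-rank. For $M>1$, let
\[
A=\diag(0,0,1,M),\qquad B=\begin{bmatrix}1&0&0&0\\0&1&0&\sqrt{M-1}\end{bmatrix}.
\]
The eigenvalues of $\sK$ are $-1$, $1$, $1$ and the roots of $t^3-Mt^2-Mt+M$, so $\kappa$ is of order $M$ as $M\to\infty$. We have
\[
\mu_1=\sigma_1=\alpha=1,\qquad \mu_2=\sigma_2^2=M,\qquad \sin^2\theta=1/M,\qquad \phi_1=\chi_1=\pi/2 .
\]
It follows that $\nu_A=\nu_B=2-1/M$, and the bounds compare as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Quantity & Behavior as $M\to\infty$\\
\hline
Bradley--Greif bound \eqref{eq:bg} & $\sim1/(2M)$\\
Single-angle bound $\tau(\mu_1,\sigma_1,\theta)$ & $\sim1/M$\\
Krendl--Simoncini--Zulehner bound \eqref{eq:ksz} & $\sim1/\sqrt M$\\
Lower bound $L$ & $\to(\sqrt3-1)/2\approx0.366$\\
Eigenvalue $\lambda_+$ & $\to(\sqrt5-1)/2\approx0.618$\\
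Upper bound $U$ & $=1$\\
\hline
\end{tabular}
\end{center}

The earlier bounds lose a factor of order $\kappa$ or $\sqrt\kappa$. The small angle $\theta$ occurs only together with the large eigenvalue $\mu_2$ and the large singular value $\sigma_2$, and the nested angles record this.

The second example is the one used in \cite[Section 3.2]{bg} to show that their general-rank bound can vanish. With $0<a<1$, let
\[
A=\diag(1,a,0),\qquad B=\begin{bmatrix}0&0&1\\1&0&0\end{bmatrix}.
\]
Here $\psi_0=\pi/2$ and $\psi_1=0$, so $\omega_1=1$. Theorem~\ref{thm:sec} gives $\ell=a$, which is the exact value of $\lambda_+$.

The third example shows that $\ell$ can exceed the bound from the best choice of retained eigenvectors by an arbitrarily large factor. Let $A=\diag(0,2,4,\dots,2^p)$ and $m=p$. Let all singular values of $B$ equal $\sigma$, and let $\ker(B)$ be spanned by the unit vector with nonnegative entries for which $\sin^2\psi_{k-1}=2^{-k}$, $1\le k\le p$. By \eqref{eq:taubounds}, each single-angle bound in Theorem~\ref{thm:sec}(c) is at most $\max_k\mu_k\sin^2\psi_{k-1}=1$. As $\sigma\to\infty$, however,
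\[
\ell\to\sum_{k=0}^p\omega_k\mu_k=\sum_{k=1}^p(\mu_k-\mu_{k-1})\sin^2\psi_{k-1}=\frac{p+1}2 .
\]

\section{Conclusions}
\label{sec:concl}

For lowest-rank saddle-point matrices, nested principal angles turn the lower bound of \cite{bg} into a two-sided estimate with a logarithmic gap, and the gap is inherent in the data used. Other ranks reduce to this case with the optimal loss $(1+\sqrt5)/2$. For the angles between $\ker(B)$ and the lower spectral subspaces of $A$, a single scalar equation gives the best possible lower bound.

These are structural results, and we do not claim that computing all the angles is cheaper than computing $\lambda_+$. It would be useful to estimate the angles a priori for specific discretizations, and to extend the two-sided bounds to a nonzero trailing block.

\begin{thebibliography}{99}

\bibitem{bg}
S.~Bradley and C.~Greif.
Eigenvalue bounds for saddle-point systems with singular leading blocks.
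\emph{J. Comput. Appl. Math.}, 424:114996, 2023. Numbering refers to arXiv:2205.15430.

\bibitem{eg}
R.~Estrin and C.~Greif.
On nonsingular saddle-point systems with a maximally rank deficient leading block.
\emph{SIAM J. Matrix Anal. Appl.}, 36:367--384, 2015.

\bibitem{gs}
N.~I.~M. Gould and V.~Simoncini.
Spectral analysis of saddle point matrices with indefinite leading blocks.
\emph{SIAM J. Matrix Anal. Appl.}, 31:1152--1171, 2009.

\bibitem{kl}
A.~Kaur and S.~H. Lui.
New lower bounds on the minimum singular value of a matrix.
\emph{Linear Algebra Appl.}, 666:62--95, 2023.

\bibitem{kn}
A.~V. Knyazev.
Observations on degenerate saddle point problems.
arXiv:0704.1066, 2007.

\bibitem{ksz}
W.~Krendl, V.~Simoncini, and W.~Zulehner.
Stability estimates and structural spectral properties of saddle point problems.
\emph{Numer. Math.}, 124:183--213, 2013. Numbering refers to arXiv:1202.3330.

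\bibitem{rst}
D.~Ruiz, A.~Sartenaer, and C.~Tannier.
Refining the lower bound on the positive eigenvalues of saddle point matrices with insights on the interactions between the blocks.
\emph{SIAM J. Matrix Anal. Appl.}, 39:712--736, 2018.

\bibitem{rw}
T.~Rusten and R.~Winther.
A preconditioned iterative method for saddlepoint problems.
\emph{SIAM J. Matrix Anal. Appl.}, 13:887--904, 1992.

\bibitem{vl}
C.~F. Van Loan.
Generalizing the singular value decomposition.
\emph{SIAM J. Numer. Anal.}, 13:76--83, 1976.

\bibitem{vv}
I.~Veseli\'c and K.~Veseli\'c.
Spectral gap estimates for some block matrices.
arXiv:1404.4991, 2014.

\end{thebibliography}

\end{document}
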